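# OPTIMAL CONTROL PROBLEMS WITH THREE INCOMMENSURATE TIME-DELAYS AND A REGULAR MIXED CONSTRAINT CAN HAVE NON-ARITHMETICAL OPTIMAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether commensurability of the delays can be dropped from the numerical treatment of optimal control problems with multiple time-delays and mixed constraints. The problems may be nonconvex. They have rational polynomial data, bounded controls and states, a free terminal state, and computable delays and horizon, and their infimum is approached by strictly feasible controls. If the delays and the horizon are commensurate, Euler's method with slightly tightened constraints converges to the optimal value. If the delays have rational rank at most two, the value is an arithmetical real number. For rationally independent delays $r_1<r_2<r_3=1$ and horizon $2$, the values that occur are exactly the reals whose upper cut is $\Sigma^1_1$. A scalar state, a scalar control and one regular constraint on the delayed controls suffice. Consequently, there is a single such problem for which no computable scheme converges to the optimal value, even with finitely many nested limits.

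*2020 Mathematics Subject Classification.* Primary: 49M25; Secondary: 34K35, 03D78, 37B51.

*Key words and phrases.* Optimal control, incommensurate delays, mixed constraints, discretization, measurable tilings.

## 1. Introduction

Göllmann and Maurer [10] treat optimal control problems with several delays by Guinn's transformation [12] and by Euler discretization. In contrast to the earlier paper [9], they allow delayed controls in the mixed constraints. Their transformation and their discretization both need commensurate delays, a condition which they regard as indispensable for the numerical method but attainable in practice. Necessary conditions for noncommensurate delays, without mixed constraints, are given in [4], and the relaxation of delayed controls is studied in [16, 17]. Many decision problems of control theory are known to be undecidable; cf. [3]. We know of no result that bounds what an arbitrary numerical method can achieve for the problem of [10].

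In this paper we show that, with three rationally independent delays, the optimal value can be as complicated as its definition permits. In particular, it need not be the limit of any computable sequence. This happens for polynomial problems that satisfy the regularity condition of [10], and it persists when the constraint is perturbed. The number three is sharp: under strict feasibility, delays of rational rank two always give arithmetical values.

The proof rests on Wang tilings. Berger [1] showed that the tiling problem is undecidable, and Harel [13] showed that it becomes $\Sigma^1_1$-complete when a recurrence condition is added. Undecidability is also known for distributed and continuous solutions of local constraints on $\mathbb Z^2$ [5, 8]. A control yields a *measurable* tiling with no recurrence condition, so these results do not apply. We use the familiar devices of writing computations into rectangles [5], building rectangles measurably [2], and obstructing infinite structures by two-colourings [11, 18]. The new ingredient is a system of perpendicular strips in which measurability forces every strip to end in a wider one.

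Section 2 states the problem. Section 3 derives the main theorem from a result on tilings, which is proved in Section 4. Section 5 contains the matching upper bounds. Section 6 gives two examples. In the second, optimal controls exist and leave the constraint inactive.

## 2. Optimal control problems with multiple time-delays and their values

Let $0=r_0<r_1<\dots<r_d$. We consider the following problem (P), which is the problem of [10] with a free terminal state and an explicit control set:

$$\text{Minimize}\quad J(u)=g(x(T)) \tag{1}$$

subject to

$$\dot x(t)=f(t,x(t-r_0),\dots,x(t-r_d),u(t-r_0),\dots,u(t-r_d)),\quad\text{a.e. }t\in[0,T], \tag{2}$$

$$x=x_0\ \text{ on }[-r_d,0],\qquad u=u_0\ \text{ on }[-r_d,0), \tag{3}$$

$$C(t,x(t-r_0),\dots,x(t-r_d),u(t-r_0),\dots,u(t-r_d))\le0,\quad\text{a.e. }t\in[0,T]. \tag{4}$$

A *control* is a measurable function $u:[0,T]\to U$, and $x_u$ is its trajectory. The control is *admissible* if (4) holds. The *value* $V$ is the infimum of $J$ over admissible controls. The *rank* of the delays is the dimension of their span over $\mathbb Q$.

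We call (P) *polynomial* if $f,g,C,x_0,u_0$ are polynomials with rational coefficients, $U$ is a compact box with rational vertices, and the trajectories of all controls exist on $[0,T]$ and are uniformly bounded. We call it *effective* if, in addition, $T$ and the delays are computable reals. Write

$$c[x,v](t)=\max_j C_j(t,x(t-r_0),\dots,x(t-r_d),v(t-r_0),\dots,v(t-r_d)).$$

The first two conditions below come from [10], where the second is required only along an optimal pair.

**Assumption 1** (Commensurability). *The delays and $T$ are integer multiples of some $h_0>0$.*

**Assumption 2** (Regularity). *Along every admissible pair, the gradients of the active components of $C$ with respect to all control arguments $(v_0,\dots,v_d)$ are linearly independent.*

**Assumption 3** (Strict feasibility). *$V$ is finite and equals the infimum of $J$ over the strictly admissible controls, that is, those with $c[x_u,u]\le-\gamma$ a.e. for some $\gamma=\gamma(u)>0$.*

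We recall some notions from computability theory [15]. A set of integers or rationals is *arithmetical* if it is defined by finitely many integer quantifiers in front of a decidable predicate. It is $\Sigma^0_3$ if the prefix $\exists\forall\exists$ suffices. It is $\Sigma^1_1$ if it is defined by an existential quantifier over integer sequences in front of an arithmetical predicate. We fix a $\Sigma^1_1$-complete set $W\subset\mathbb N$. It is not computable from any arithmetical, or even hyperarithmetical, set.

The *upper cut* of a real $\xi$ is $\{q\in\mathbb Q:q>\xi\}$, and $\xi$ is called arithmetical if its upper cut is. A real obtained from a computable array of reals by finitely many nested operations $\lim$, $\limsup$, $\liminf$ is arithmetical.

## 3. Optimal values for three independent delays

In Sections 3, 4 and 6 we assume that

$$0<r_1<r_2<r_3=1,\qquad r_1,r_2,1\ \text{ are linearly independent over }\mathbb Q,\qquad T=2. \tag{5}$$

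We study the scalar system

$$\dot x(t)=L(u(t)),\qquad x(0)=0,\qquad u=0\ \text{ on }[-1,0), \tag{6}$$

$$C(u(t),u(t-r_1),u(t-r_2),u(t-1))\le0,\quad\text{a.e. }t\in[0,2]. \tag{7}$$

The interval $U$ will be chosen so that (7) already forces $u(t)$ into its interior.

**Theorem 3.1** (Realization of optimal values). *Let $\xi$ be a real number whose upper cut is $\Sigma^1_1$. There are polynomials $L$ and $C$ with rational coefficients and a rational interval $U$ such that, for all delays satisfying (5), the problem of minimizing $x(2)$ subject to (6) and (7) has the following properties.*

1. *Value: $V=\xi$.*
2. *Regularity: $\nabla C\ne0$ wherever $C=0$, and there is a minimizing sequence along which $C=-1$ a.e. Thus Assumptions 2 and 3 hold.*
3. *Stability: the value is still $\xi$ if $C$ is replaced by any continuous function $\tilde C$ of the arguments in (4) with $\sup|\tilde C-C|<1$.*

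**Remark.** By Theorem 5.1, the value of every effective problem with $V$ finite has a $\Sigma^1_1$ upper cut. For computable delays satisfying (5), the set of finite values is therefore determined exactly.

A *tiling system* consists of a finite set $\Sigma$ of tiles, two relations $\mathcal R_1,\mathcal R_2\subset\Sigma\times\Sigma$, and a subset of *marked* tiles. Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $|\cdot|$. A *measurable tiling* is a measurable map $\varphi:\mathbb T\to\Sigma$ with

$$(\varphi(t),\varphi(t+r_i))\in\mathcal R_i\quad\text{for a.e. }t,\quad i=1,2.$$

Its *density* $\rho(\varphi)$ is the measure of the set where $\varphi$ is marked.

**Proposition 3.2.** *Let $Q\subset\mathbb Q\cap[0,1]$ be $\Sigma^1_1$ and put $\zeta=\sup Q$, with $\sup\emptyset=0$. From a $\Sigma^1_1$ definition of $Q$ one can compute a tiling system such that, for all delays satisfying (5):*

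*(a) every measurable tiling has density at most $\zeta$;*

*(b) some constant tiling has density $0$, and every number in $[0,\zeta)$ is the density of a measurable tiling;*

*(c) a measurable tiling which is locally constant at almost every point has density $0$.*

*Proof of Theorem 3.1.* Write $\xi=m-\zeta$ with $m\in\mathbb Z$ and $\zeta\in(0,1]$. The set $Q=\{q\in\mathbb Q\cap[0,1]:m-q>\xi\}$ is $\Sigma^1_1$ and has supremum $\zeta$. Take the tiling system of Proposition 3.2, number its tiles $1,\dots,M$, and put $U=[0,M+1]$.

Let $\mathcal A$ be the set of all $v\in\{1,\dots,M\}\times\{0,\dots,M\}^3$ such that

$$\big(v_i=0\ \text{ or }\ (v_i,v_0)\in\mathcal R_i\big)\ \text{ for }i=1,2,\qquad v_3\in\{0,v_0\}.$$

For an integer-valued control $u$, the vector $(u(t-r_\delta))_{\delta=0}^3$ lies in $\mathcal A$ for a.e. $t\in[0,2]$ if and only if $u$ is a.e. the periodic extension of a measurable tiling. The "if" part is immediate. For the converse, consider $t\in[1,2]$, where none of the four entries is zero. The last condition gives periodicity, and the other two give the tiling relations on a full period.

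Put $\nu=\#\mathcal A\ge1$, $R=1/(4\nu)$ and

$$C(v)=2R^{-2\nu}\prod_{p\in\mathcal A}\|v-p\|^2-1. \tag{8}$$

Then $C=-1$ on $\mathcal A$, and $C(v)\ge1$ whenever $\operatorname{dist}(v,\mathcal A)\ge R$. If $C(v)=0$, then $0<\|v-p\|<R$ for some $p\in\mathcal A$, and all other points of $\mathcal A$ are at distance at least $3/4$ from $v$. Hence

$$(v-p)\cdot\nabla C(v)=2+2\sum_{p'\ne p}\frac{(v-p)\cdot(v-p')}{\|v-p'\|^2}\ge2-\frac83\,\nu R>0.$$

Next, let $L_0$ be the Hermite interpolant with $L_0'(k)=0$ for $k=1,\dots,M$, with $L_0(k)=-\frac12$ for marked $k$, and with $L_0(k)=0$ for unmarked $k$. Put

$$L_1(v)=L_0(v)+c_0\prod_{k=1}^M(v-k)^2,$$

where $c_0$ is an integer with $c_0(3/4)^{2M}\ge\max_U|L_0''|$. Taylor's formula gives $L_1(v)\ge L_1(k)$ for $|v-k|\le1/4$.

Suppose that $C<1$ a.e. along a control $u$. Its vector of delayed values is then a.e. within $1/4$ of $\mathcal A$. Rounding $u$ to the nearest integer therefore gives a measurable tiling $\varphi$, and

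$$\int_0^2L_1(u(t))\,dt\ \ge\ -\rho(\varphi). \tag{9}$$

Conversely, the periodic extension of any measurable tiling is a control with $C=-1$ a.e. and with equality in (9).

Take $L=L_1+m/2$. Parts (a) and (b) of Proposition 3.2 now give assertions 1 and 2. They also give assertion 3, because $\tilde C\le0$ implies $C<1$, and $C=-1$ implies $\tilde C<0$. ∎

## 4. Measurable tilings with prescribed maximal density

This section proves Proposition 3.2. By (5), the action $t\mapsto t+z_1r_1+z_2r_2$ of $\mathbb Z^2$ on $\mathbb T$ is free. We regard each orbit as a square grid, with $r_1$ pointing right and $r_2$ pointing up.

We shall specify rules that can be checked in $3\times3$ windows. They are converted into a tiling system in the usual way: the tiles are the permitted $3\times3$ blocks, neighbouring tiles must agree on their overlap, and a block is marked if its central cell is.

**Encoding of $Q$.** Let $(q_i)$ be a standard enumeration of $\mathbb Q\cap[0,1]$. By Kleene's normal form [15], there is a computable tree $S$ of finite sequences of natural numbers such that

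$$Q=\{q_{\beta(0)}:\beta\text{ is an infinite branch of }S\}.$$

Replace $S$ by the tree of those $\sigma$ of which no prefix is rejected by the decision algorithm within $|\sigma|$ steps. Here $|\sigma|$ is the length of $\sigma$. This does not change the infinite branches.

Let $\#\sigma$ be the integer with binary expansion $10^{\sigma(0)}10^{\sigma(1)}\cdots$, with $\#\emptyset=0$, and let $\pi(\sigma)$ be the $(\#\sigma+1)$-st odd prime. Define

$$a(\sigma)=2^{|\sigma|}\prod_{\tau\text{ prefix of }\sigma}\pi(\tau).$$

This map is injective, and

$$2a(\sigma)\mid a(\sigma')\iff\sigma\text{ is a proper prefix of }\sigma'. \tag{10}$$

Call a word $y\in\{0,1\}^a$ *good* if $a=a(\sigma)$ for a nonempty $\sigma\in S$ and $y$ contains at most $q_{\sigma(0)}a$ ones.

Goodness is decidable in space $O(a)$. Indeed, decoding $\sigma$ needs only a bounded number of counters of $O(\log a)$ bits, and testing $\sigma\in S$ needs simulations of $|\sigma|\le\log_2a$ steps. After enlarging the tape alphabet, we obtain a deterministic Turing machine $\mathcal M$ which never leaves the cells of its input, accepts exactly the good words, and stays in its accepting configuration once it reaches it.

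**The rules.** Each cell has a *horizontal* and a *vertical* layer. We describe the horizontal one. The rules of the vertical layer are obtained by exchanging the two coordinates and the two layers.

A cell is either blank or occupied. An occupied cell carries a subset of the flags *left*, *right*, *bottom*, *top*, a colour bit, a data bit and a junction bit. A cell is marked if its horizontal layer is occupied with data bit $1$.

**(R1)** If an occupied cell lacks the flag for one side, then its neighbour on that side is occupied and lacks the opposite flag. Two such cells are called *linked*. Linked cells have different colours. Horizontally linked cells have the same data bit and the same flags *bottom* and *top*. Vertically linked cells have the same junction bit and the same flags *left* and *right*.

By (R1), a maximal linked row without the flag *top* has directly above it a maximal linked row of the same extent, and similarly below. The linked components are therefore products of two intervals, possibly infinite. We call them *strips*. The *width* of a strip of the horizontal layer is its number of rows. All its columns carry the same *word* of data bits.

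**(R2)** A cell with the flag *right* has junction bit $1$. If a cell has junction bit $1$, so does the cell linked to it on the right. A junction cell is *initial* if it has the flag *left* or its left neighbour has junction bit $0$. Every junction cell is occupied in the other layer. There it has the flag *left* exactly when it is initial, and the flag *right* exactly when it has this flag in its own layer.

Thus the *junction* of a finite strip consists of its last $b\ge1$ columns, and each row of the junction is a full cross-section of a strip of width $b$ in the other layer.

**(R3)** Junction cells carry additional symbols, so that the columns of the junction display successive configurations of $\mathcal M$. The initial column displays the starting configuration on the word of the strip. In the last column, the only machine state allowed is the accepting one.

**(R4)** The initial column of the junction contains one token, in the bottom cell and pointing up. From each column to the next, the token moves one cell in its direction. If this would take it out of the strip, it reverses its direction without moving. In the last column, a token is allowed only in the bottom cell and pointing down.

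These rules are local, since the ends of a column are recognized by their flags. In a strip of width $a$ the token has period $2a$. It is in the bottom cell and points down exactly after $2a-1,4a-1,\dots$ steps. Hence a junction with $a$ rows, $b$ columns and word $y$ can be filled in if and only if

$$2a\mid b\qquad\text{and}\qquad\mathcal M\text{ accepts }y\text{ within }b-1\text{ steps}. \tag{11}$$

**Proof of (a).** Let $\varphi$ be a measurable tiling. We first show that all strips are finite on almost every orbit.

Fix a layer, and let $E$ be the set of $t$ such that $t+kr_1$ is linked to $t+(k+1)r_1$ for all $k\ge0$. Since $E+r_1\subset E$, ergodicity of the rotation gives $|E|\in\{0,1\}$. If $|E|=1$, the rotation by $r_1$ exchanges the two colour classes. Each class then has measure $1/2$ and is invariant under the ergodic rotation by $2r_1$, which is impossible. So $|E|=0$. The other three directions are treated in the same way.

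Consider an orbit on which the rules hold and all strips are finite. Take a strip in it, with word $y$. By (11), $y$ is good, so the width is $a(\sigma)$ for a nonempty $\sigma\in S$. By (R2) and (11), the other layer contains a strip whose width is a multiple of $2a(\sigma)$. That strip also has a good word, so by (10) its width is $a(\sigma')$ for a proper extension $\sigma'\in S$ of $\sigma$.

Iterating, we obtain an infinite branch of $S$ through $\sigma$. Therefore $q_{\sigma(0)}\in Q$, and the proportion of ones in $y$ is at most $\zeta$. We also see that an orbit with one strip has strips of unbounded width in both layers.

Let $F_a\subset\mathbb T$ be the set of bottom cells of horizontal strips of width $a$. Up to null sets, the sets $F_a+jr_2$ with $a\ge1$ and $0\le j<a$ partition the occupied part of the horizontal layer. Counting ones column by column gives

$$\rho(\varphi)\le\sum_a\zeta\,a\,|F_a|\le\zeta .$$

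**Proof of (c).** Suppose that $\rho(\varphi)>0$. The cells with the flag *top* in the horizontal layer then form a set of positive measure. If $\varphi$ is locally constant a.e., this set contains an interval $I$. Finitely many translates $I-jr_2$, $0\le j<K$, cover $\mathbb T$. So every horizontal strip has width at most $K$, contrary to what was just shown.

**Proof of (b).** The blank tiling has density $0$. Let $0\le\rho<\zeta$, and choose a branch $\beta$ of $S$ with $q:=q_{\beta(0)}>\rho$. Choose a nonempty prefix $\sigma_0$ of $\beta$ and a number $\varepsilon\in(0,1)$ such that $a_0=a(\sigma_0)$ satisfies

$$(1-\varepsilon)\lfloor qa_0\rfloor/a_0>\rho .$$

Let $y_0$ be a word of length $a_0$ with exactly $\lfloor qa_0\rfloor$ ones. Recursively, choose longer prefixes $\sigma_n$ of $\beta$, put $a_n=a(\sigma_n)$, and let $y_n$ be the zero word of length $a_n$ for $n\ge1$. All these words are good. We take $\sigma_{n+1}$ so long that (11) holds for $(a,b,y)=(a_n,a_{n+1},y_n)$.

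Choose $\varepsilon_n>0$ with $3\sum_n\varepsilon_n<\varepsilon$, and integers $s_n,\ell_n$ with

$$s_0=a_0,\qquad s_n\ge\frac{2s_{n-1}+a_n}{\varepsilon_n}\quad(n\ge1),\qquad \ell_n\ge\frac{2s_{n+1}}{\varepsilon_n}\quad(n\ge0).$$

The *long* direction of level $n$ is horizontal for even $n$ and vertical for odd $n$. The other direction is its *cross* direction.

We use the Rokhlin lemma for $\mathbb Z^2$ [6, 14]. It states that, for a free measure-preserving action on a standard probability space, a finite rectangle $F\subset\mathbb Z^2$ and $\eta>0$, there is a measurable set whose translates by the elements of $F$ are disjoint and cover measure greater than $1-\eta$.

Apply it with $\eta=\varepsilon_n$ to the rectangle with cross side $s_n$ and long side $\ell_n$. On the orbits we obtain pairwise disjoint rectangles, called *$n$-boxes*, which cover measure greater than $1-\varepsilon_n$. The *track* of an $n$-box consists of its last $a_n$ lines in the cross direction: the top rows for even $n$, and the rightmost columns for odd $n$. The track of a $0$-box is the whole box.

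If $t$ lies in an $n$-box $D_n(t)$, take $t$ as the origin of its orbit and write $D_n(t)=I_n\times J_n$, with the cross interval first. Let $I_n^+$ consist of the last $a_n$ elements of $I_n$. Let $Y$ be the set of $t$ for which all boxes $D_n(t)$ exist and

$$[-s_{n+1},s_{n+1}]\subset J_n\quad(n\ge0),\qquad[-s_{n-1},s_{n-1}]\subset I_n\setminus I_n^+\quad(n\ge1), \tag{12}$$

where intervals are taken in $\mathbb Z$. Each of the two conditions excludes a proportion at most $\varepsilon_n$ of an $n$-box. Hence $|Y|>1-\varepsilon$. For $t\in Y$ define

$$P_n(t)=\operatorname{track}(D_n(t))\cap D_{n+1}(t).$$

These sets have three properties.

1. *Shape.* We have $I_n\subset[-s_n,s_n]$ for all $n$, and $(s_n)$ is increasing. So (12) gives $I_{n+1}\subset J_n$ and $I_n\subset J_{n+1}$. In the coordinates of level $n$, therefore, $P_n(t)=I_n^+\times I_{n+1}$. This is a rectangle of width $a_n$ and length $s_{n+1}$. Moreover, $t\in P_0(t)$.

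2. *Junction.* In the same coordinates, $P_{n+1}(t)=I_{n+2}\times I_{n+1}^+$, and $I_n\subset I_{n+2}$ by (12). Thus the end block $I_n^+\times I_{n+1}^+$ of $P_n(t)$ lies in $P_{n+1}(t)$ and crosses its full width $a_{n+1}$.

3. *Disjointness.* Two sets $P_n(t)$ and $P_n(t')$ are equal or disjoint, since boxes of the same level are. If $k\ge n+2$, then (12) gives
$$P_n(t)\subset[-s_{k-1},s_{k-1}]^2\subset D_k(t)\setminus\operatorname{track}(D_k(t)).$$
So $P_n(t)$ meets no track of level $k$, and hence no $P_k(t')$.

Fix $\lambda\in[0,1]$. For all $t\in Y\cap[0,\lambda)$ and all $n\ge0$, make $P_n(t)$ a strip with word $y_n$, in the horizontal layer for even $n$ and in the vertical layer for odd $n$. Colour it as a checkerboard starting from its lower left corner, and fill in its end block as the junction. Leave everything else blank.

By property 3 this is well defined. By properties 1 and 2 and by (11), all rules hold. The resulting tiling $\varphi_\lambda$ is measurable, because the label of a point is determined by countably many tests of whether its translates lie in $Y\cap[0,\lambda)$ or in the bases of the towers.

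Only the strips of level $0$ contain ones. Hence $\rho(\varphi_\lambda)$ equals $\lfloor qa_0\rfloor/a_0$ times the measure of their union. This measure is $0$ for $\lambda=0$ and at least $|Y|$ for $\lambda=1$. It is Lipschitz in $\lambda$ with constant $(2s_1+1)^2$, since $P_0(t)\subset[-s_1,s_1]^2$. By the intermediate value theorem, $\rho(\varphi_\lambda)=\rho$ for some $\lambda$. This completes the proof of Proposition 3.2. ∎

## 5. Discretization and upper bounds

Under Assumption 1, let $h=h_0/k$, $t_i=ih$, $r_\delta=k_\delta h$ and $T=Nh$. We use the Euler program of [10] with a margin in the constraints. Let $V_h$ be the infimum of $g(x_N)$ over $u_i\in U$ subject to

$$\begin{aligned}&x_{i+1}=x_i+hf(t_i,x_{i-k_0},\dots,x_{i-k_d},u_{i-k_0},\dots,u_{i-k_d}),\\&C(t_i,x_{i-k_0},\dots,x_{i-k_d},u_{i-k_0},\dots,u_{i-k_d})\le-\sqrt h,\qquad i=0,\dots,N-1,\end{aligned} \tag{13}$$

with initial values sampled from (3). The first assertion below is routine and is included for comparison.

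**Theorem 5.1** (Upper bounds). *Let (P) be polynomial, with $V$ finite.*

1. *Under Assumptions 1 and 3, $V_h\to V$ as $h\to0$.*
2. *If (P) is effective, satisfies Assumption 3 and has delays of rank at most two, then the upper cut of $V$ is $\Sigma^0_3$.*
3. *If (P) is effective, then the upper cut of $V$ is $\Sigma^1_1$, whatever the rank.*

By Gronwall's inequality, $u\mapsto x_u$ is Lipschitz from $L^1$ to the supremum norm. Put $\Delta(u,w)=|\{t\in[0,T]:u(t)\ne w(t)\}|$. There is then a rational $\Lambda>0$ such that, for all controls $u,v,w$,

$$|J(u)-J(w)|\le\Lambda\Delta(u,w),\qquad\big|c[x_u,v]-c[x_w,v]\big|\le\Lambda\Delta(u,w). \tag{14}$$

For rank two, the key fact is that approximately feasible controls can be spliced into an exactly feasible one.

**Lemma 5.2** (Splicing). *Let (P) be polynomial, with delays of rank at most two. There are rationals $\kappa\ge1$ and $\eta_0>0$ with the following property. Let $\gamma>0$ and $0<\eta<\eta_0$, and let $w,v_1,v_2,\dots$ be controls with*

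$$\Delta(v_k,w)\le\eta,\qquad\int_0^T(c[x_w,v_k]+\gamma)_+\,dt\le2^{-k}.$$

*Then there is a control $u$ with $\Delta(u,w)\le\kappa\eta$ and $c[x_w,u]\le-\gamma/2$ a.e.*

*Proof.* Choose $h_1,h_2>0$ with irrational ratio and an integer $K\ge1$ such that $r_\delta=m_\delta h_1+n_\delta h_2$, with integers $m_\delta,n_\delta$ and $|m_\delta|\le K$. For $\theta\in\mathbb R/h_2\mathbb Z$ define the finite sets

$$\Gamma(\theta)=\{t\in[0,T]:t\equiv\theta\bmod h_2\},\qquad Z(\theta)=\bigcup_{j=0}^{2K}\Gamma(\theta+jh_1).$$

The integrals in the hypothesis are summable. So, for a.e. $t$, we have $c[x_w,v_k](t)\le-\gamma/2$ for all large $k$. We discard the orbits of the rotation by $h_1$ for which some $\Gamma(\theta)$ contains an exceptional time. They form a null set.

Let $B_k$ be the set of $\theta$ such that $v_k\ne w$ somewhere on $Z(\theta)$. Then $|B_k|\le(2K+1)\eta$. By weak compactness in $L^2$ and Mazur's lemma, there are convex combinations $\psi_j$ of the functions $\mathbf 1_{B_k}$, $k\ge j$, that converge a.e. to a function $\psi$ with $\int\psi\le(2K+1)\eta$.

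Let $A$ be the set where $\psi_j\to\psi$ and $\psi<1/2$. Its complement has measure at most $2(2K+1)\eta$, which is less than $h_2$ if $\eta_0$ is small. For any $\theta,\theta'\in A$ we have $\psi_j(\theta)+\psi_j(\theta')<1$ for large $j$. Hence there are infinitely many $k$ with $\theta,\theta'\notin B_k$.

Almost every orbit visits $A$ infinitely often in both directions. For $\theta\in A$ on such an orbit, let $\theta'=\theta+\ell h_1$ be the next visit. Let $k(\theta)$ be the least $k$ such that $\theta,\theta'\notin B_k$ and

$$c[x_w,v_k]\le-\gamma/2\quad\text{on }\Gamma(\theta+(j+K)h_1),\qquad0\le j<\ell. \tag{15}$$

It exists because (15) concerns finitely many times. Set $u=v_{k(\theta)}$ on $\Gamma(\theta+jh_1)$ for $0\le j<\ell$. This defines a measurable control almost everywhere.

We claim that $u=w$ on $Z(\theta)$ for all such $\theta$. For $0\le j\le2K$, let $\theta''=\theta+ih_1$ be the last visit to $A$ with $0\le i\le j$. The set $\Gamma(\theta+jh_1)$ lies in $Z(\theta'')$, so on it $u=v_{k(\theta'')}=w$. This proves the claim.

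On $Z(\theta')$ we now have $u=w=v_{k(\theta)}$. Therefore $u=v_{k(\theta)}$ on $\Gamma(\theta+jh_1)$ for all $0\le j\le\ell+2K$. These sets contain every nonnegative delayed argument of the times in (15). So (15) holds for $u$, and the times in (15) exhaust $[0,T]$ up to a null set as $\theta$ varies.

Finally, $u=w$ on $\Gamma(\theta)$ for a.e. $\theta\in A$. This gives $\Delta(u,w)\le2(2K+1)(T/h_2+1)\eta$. ∎

*Proof of Theorem 5.1.* **1.** Identify the values $(u_i)$ with a step control $u^h$. The Euler error is $O(h)$, uniformly in these values. Thus the discrete cost differs from $J(u^h)$ by $O(h)$. Likewise, the largest discrete constraint at $t_i$ differs by $O(h)$ from $c[x_{u^h},u^h]$ on $[t_i,t_{i+1})$. For small $h$, every feasible point of (13) therefore gives an admissible control, and $\liminf V_h\ge V$.

Conversely, let $c[x_u,u]\le-\gamma$ a.e., and put $u_i=u(t_i+\theta)$ with $\theta\in[0,h)$. For a.e. $\theta$, the inequality holds at all points $t_i+\theta$. The mean over $\theta$ of $\|u^h-u\|_{L^1}$ tends to zero with $h$, by continuity of translation in $L^1$. Hence $\theta=\theta(h)$ can be chosen so that the discrete constraints are at most $-\gamma+o(1)$ and the discrete cost tends to $J(u)$. By Assumption 3, $\limsup V_h\le V$.

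**2.** Let $\mathcal S$ be the countable set of step controls with rational values and rational break points. For $v,w\in\mathcal S$ and rational $\gamma$, the numbers $J(w)$, $\Delta(v,w)$ and $\int_0^T(c[x_w,v]+\gamma)_+dt$ are uniformly computable reals.

We claim that $V<q$ if and only if there are $w\in\mathcal S$ and rationals $\gamma>0$, $0<\eta<\eta_0$ such that

$$J(w)+\Lambda\kappa\eta<q,\qquad\Lambda\kappa\eta<\gamma/2, \tag{16}$$

$$\forall k\ \ \exists v\in\mathcal S:\quad\Delta(v,w)<\eta,\quad\int_0^T(c[x_w,v]+\gamma)_+\,dt<2^{-k}. \tag{17}$$

This is a $\Sigma^0_3$ condition on $q$.

If it holds, Lemma 5.2 and (14) give an admissible $u$ with $J(u)<q$.

If $V<q$, Assumption 3 gives a control $u$ and a rational $\gamma>0$ with $J(u)<q$ and $c[x_u,u]\le-2\gamma$. After a uniformly small change of $u$ and a decrease of $\gamma$, we may assume that $u$ takes finitely many values, all rational. Then $u$ is a limit of elements of $\mathcal S$ in the metric $\Delta$.

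Choose a rational $\eta\in(0,\eta_0)$ with $\Lambda\kappa\eta<\gamma/2$ and $J(u)+\Lambda(\kappa+1)\eta<q$. Choose $w\in\mathcal S$ with $\Delta(u,w)<\eta/2$. By (14), condition (16) holds and $c[x_w,u]\le-\gamma$. Any $v\in\mathcal S$ with $\Delta(v,u)$ small enough then satisfies the inequalities in (17).

**3.** We have $V<q$ if and only if there is a sequence $(w_k)$ in $\mathcal S$ with

$$\|w_{k+1}-w_k\|_{L^1}\le2^{-k},\qquad\int_0^T(c[x_{w_k},w_k])_+\,dt\to0,\qquad\lim_kJ(w_k)<q.$$

Indeed, the $L^1$ limits of such sequences are exactly the admissible controls of cost less than $q$. The three conditions are arithmetical in the sequence. ∎

## 6. Examples

We take the delays $r_1=\sqrt2-1$, $r_2=\sqrt3-1$, $r_3=1$, which are computable and satisfy (5).

**A value that no scheme approaches.** Put

$$\xi=-\sum_{e\in W}4^{-e}.$$

We have $q>\xi$ if and only if $q>-\sum_{e\in F}4^{-e}$ for some finite $F\subset W$. So the upper cut of $\xi$ is $\Sigma^1_1$. The set $W$ can be computed from this cut by reading off digits in base $4$. Theorem 3.1 yields the following result.

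**Corollary 6.1.** *There is an effective problem of the form (6), (7), satisfying Assumptions 2 and 3, whose value is not hyperarithmetical. In particular, the value cannot be obtained from any computable array of reals by finitely many nested operations $\lim$, $\limsup$, $\liminf$.*

The corollary covers every computable way of rounding the delays, choosing grids, penalizing or tightening the constraint, and passing to the limit in these parameters. It applies even if each discrete problem is solved to global optimality.

**Problems with optimal controls.** The infimum in Theorem 3.1 need not be attained. The next result shows that attainment does not remove the difficulty.

**Theorem 6.2.** *From $e\in\mathbb N$ one can compute rational polynomials $L_e,C_e$ and an interval $U_e$ such that the problem of minimizing $(2x(2)+1)^2$ subject to (6) and (7) satisfies Assumptions 2 and 3 and has the following properties.*

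1. *There is a globally optimal control along which $C_e=-1$ a.e.*
2. *The value is $0$ if $e\in W$, and $1$ otherwise.*
3. *Every admissible control that is continuous almost everywhere has cost at least $1$.*

*Proof.* Apply Proposition 3.2 to the set $Q_e$ which equals $\{1\}$ for $e\in W$ and is empty otherwise. These sets are $\Sigma^1_1$ uniformly in $e$. Take $L_e=L_1$, $C_e=C$ and $U_e=U$ from the proof of Theorem 3.1.

If $e\notin W$, then (9) and part (a) give $x(2)\ge0$ for every admissible control. The blank tiling gives $x(2)=0$, so it is optimal, with cost $1$. If $e\in W$, part (b) gives a tiling of density $1/2$. Its control has $x(2)=-1/2$ and cost $0$.

Finally, if an admissible control is continuous a.e., its rounding is locally constant a.e. Part (c) and (9) give $x(2)\ge0$. ∎

Thus it is $\Sigma^1_1$-complete to distinguish the values $0$ and $1$, even for problems with an optimal control along which the constraint is inactive. For $e\in W$ there is also a Lavrentiev gap of size $1$ between measurable and piecewise continuous controls.

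## 7. Conclusion

For effective problems with strict feasibility, the rank of the delays governs how complicated the optimal value can be. With commensurate delays and horizon, the Euler method of [10] converges once a small margin is added. With rank at most two, the value is arithmetical. With three independent delays, every real with a $\Sigma^1_1$ upper cut occurs. The commensurability condition therefore cannot be removed from this class by any improvement of the discretization, even when the regularity condition of [10] holds.

The examples are nonconvex and of high degree, and their constraint involves delayed controls. We make no claim of hardness for convex problems or for constraints without control delays. We have also not decided whether the bound $\Sigma^0_3$ is optimal for rank two, or whether a single limit always suffices there.
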